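\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=\textit{(\roman*)}}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{maincorollary}[maintheorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\TV}{\mathsf{T}}
\newcommand{\cD}{\mathcal{D}}
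\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Kn}{\mathbf{K}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\title{Optimal approximation of curvature measures\\ from sampled points and distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $n$-th curvature measure $\mu_n$ of a metric measure space is the law of the distance matrix of $n$ random points, and it determines the distribution of every metric $n$-point invariant.
Bleher, G\'omez, M\'emoli, Neumann and Ott showed that, for $n\geq3$, on the order of $\epsilon^{-n(n-1)/2}$ sampled points and evaluated distances suffice to approximate $\mu_n$ within $\epsilon$ in the $1$-Wasserstein distance.
We replace this quadratic exponent by linear ones.
For $n\geq4$ and every bounded space, $O(\epsilon^{-(n-1)})$ points and $O(\epsilon^{-(2n-3)})$ distances suffice.
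Both bounds are optimal, even among procedures that choose the distances adaptively.
More generally, we determine the minimax $p$-Wasserstein error for every budget of points and distances, up to a constant factor for all but two values of $p$ and up to logarithms for those two.
The upper bounds have explicit constants and hold for one estimator that does not depend on $p$.
For spaces of covering dimension $s$, the optimal exponents are $\min\{s,n-1\}$ and $\min\{2s,2n-3\}$, where independent tuples were known to give $ns$.
\end{abstract}

\section{Introduction}

Consider a complete separable metric space $(X,d_X)$ of finite diameter together with a Borel probability measure $\mu_X$; we call such a triple a bounded \emph{mm-space}.
Fix $n\geq3$, put $d\coloneqq\binom n2$, and let
\[
	\Psi_n\colon X^n\longrightarrow(\R^d,\|\cdot\|_\infty),\qquad
	\Psi_n(\mathbf x)\coloneqq\bigl(d_X(x_i,x_j)\bigr)_{i<j}.
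\]
Gromov's \emph{curvature set} $\Kn_n(X)$ is the image of $\Psi_n$, and his \emph{curvature measure} is $\mu_n\coloneqq(\Psi_n)_\#\mu_X^{\otimes n}$ \cite{Gromov}.
Both live in the cone $\Kn_n\subset\R^d$ of pseudometrics on $n$ points.
A measurable map $F$ from $\Kn_n$ to a Polish metric space is called a \emph{metric $n$-point invariant} in \cite{BGMNO}.
Hyperbolicity deficits and Vietoris--Rips persistence diagrams are Lipschitz examples.
A single approximation of $\mu_n$ in the Wasserstein distance $\W_p$ yields approximations of the distributions $\nu_F\coloneqq F_\#\mu_n$ of all Lipschitz invariants at once.

For $b>0$ and $p\geq1$, write
\[
	e_{b,p}\coloneqq\min\{1/2,\;p/b\}.
\]
The main theorem of Bleher, G\'omez, M\'emoli, Neumann and Ott \cite[Thm.~6.1]{BGMNO} concerns the empirical measure $\hat\mu_{n,N}$ of the distance matrices of $N$ independent $n$-tuples.
For $2p\neq d$ it gives an explicit $C(d,p)$ with
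\begin{equation}\label{eq:known}
	\bbE\bigl[\W_p(\hat\mu_{n,N},\mu_n)^p\bigr]\leq C(d,p)\diam(X)^pN^{-e_{d,p}}.
\end{equation}
The exponent cannot be improved for this estimator (Proposition~\ref{prop:atoms}).
However, $\hat\mu_{n,N}$ consumes $nN$ points and $dN$ distances and uses each of them in only one tuple.
In this article we determine how well $\mu_n$ can be approximated with the same resources.

We count the two resources separately.
A \emph{$(P,Q)$-estimator} has access to $P$ independent points drawn from $\mu_X$, evaluates at most $Q$ of the distances between them, and returns a probability measure on $\R^d$.
It may choose each pair in the light of earlier answers, and it is \emph{non-adaptive} if it does not.
For genomic data, $P$ is the number of sampled genomes and $Q$ the number of sequence comparisons.

\paragraph{Optimal approximation from points and distances.}
The following theorem replaces the dimension $\binom n2$ in \eqref{eq:known} by $n-1$ for points and by $2n-3$ for distances.

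\begin{maintheorem}\label{thm:A}
Fix $n\geq3$, $D>0$ and integers $P,Q\geq1$.
There is a non-adaptive $(P,Q)$-estimator $\tilde\mu_n$ such that, for every mm-space with $\diam(X)\leq D$ and every $1\leq p<\infty$ with $2p\notin\{n-1,2n-3\}$,
\[
	\bbE\bigl[\W_p(\tilde\mu_n,\mu_n)^p\bigr]
	\leq D^p\left[\Gamma(n-1,p)\Bigl(\frac{n2^n}{P}\Bigr)^{e_{n-1,p}}
	+\Gamma(2n-3,p)\Bigl(\frac{3n^22^n}{Q}\Bigr)^{e_{2n-3,p}}\right],
\]
where $\Gamma(b,p)\coloneqq2^{p+2}\bigl(1-2^{-|p-b/2|}\bigr)^{-2}$.
\end{maintheorem}

\begin{maintheorem}\label{thm:B}
Fix $n\geq3$ and $1\leq p<\infty$.
There is $c=c(n,p)>0$ such that, for all $P,Q\geq1$ and every $(P,Q)$-estimator $\check\mu$, some finite mm-space of diameter at most $1$ satisfies
\[
	\bbE\bigl[\W_p(\check\mu,\mu_n)^p\bigr]\geq c\,\bigl(P^{-e_{n-1,p}}+Q^{-e_{2n-3,p}}\bigr).
\]
\end{maintheorem}

\begin{maincorollary}\label{cor:C}
In the setting of Theorem~\ref{thm:A}, let $\epsilon>0$ and $0<\alpha<1$.
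There is an explicit $C=C(n,p,\alpha)$ with the following property.
If
\[
	P\geq C\epsilon^{-\max\{n-1,\,2p\}}\quad\text{and}\quad Q\geq C\epsilon^{-\max\{2n-3,\,2p\}},
\]
then with probability at least $\alpha$ we have $\W_p(\tilde\mu_n,\mu_n)\leq\epsilon D$, and $\W_p(F_\#\tilde\mu_n,\nu_F)\leq\epsilon\operatorname{Lip}(F)D$ for all Lipschitz metric $n$-point invariants $F$ simultaneously.
\end{maincorollary}

We prove these statements as Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower} and Corollary~\ref{cor:samples}.
At the two excluded values of $p$, the corresponding term of the upper bound acquires a factor $\log P$ or $(\log Q)^{3/2}$.
We do not decide whether these factors are needed.

With the budget $(P,Q)=(nN,dN)$ of $\hat\mu_{n,N}$, Theorem~\ref{thm:A} gives the rate $N^{-e_{2n-3,p}}$.
This is polynomially faster than \eqref{eq:known} whenever $n\geq4$ and $2p<d$.
For the six-point invariants, which include degree-two persistence, the $\W_1$ rate improves from $N^{-1/15}$ to $N^{-1/9}$, and only $O(N^{5/9})$ of the points are needed.
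For $n=3$ the gain is in the number of points alone.

The exponents have a simple origin.
Freeze $n-k$ points of a tuple and move the other $k$.
Then only
\begin{equation}\label{eq:dk}
	d_k\coloneqq\binom n2-\binom{n-k}2
\end{equation}
entries of the distance matrix can change, and $d_1=n-1$, $d_2=2n-3$, $d_n=d$.
We split the sample into $R$ blocks of $m$ points and average over all tuples within each block.
Pairs of tuples that share $k$ points then contribute an error like that of $Rm^k$ independent samples in dimension $d_k$.
Since $d_k$ is concave in $k$, the choice $R\asymp\epsilon^{-1}$ and $m\asymp\epsilon^{-(n-2)}$ satisfies all the conditions $Rm^k\gtrsim\epsilon^{-d_k}$, with equality of orders for the number of points ($k=1$) and the number of distances ($k=2$).
This settles the case $2p<n-1$.
For general $p$ we use a different block size at each dyadic scale.
Intermediate block sizes are essential: a single block has only $O(\sqrt Q)$ points, so by Theorem~\ref{thm:B} its worst-case $\W_1$ error is at least of order $Q^{-1/(2n-2)}$.

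\paragraph{Spaces of small intrinsic dimension.}
Let $\cN(X,r)$ be the least number of sets of diameter at most $r$ that cover $X$.
For $s>0$ and $K\geq1$, let $\cM_{s,K}$ be the class of mm-spaces with $\diam(X)\leq1$ and $\cN(X,r)\leq Kr^{-s}$ for $0<r\leq1$.
By the usual packing argument, every Ahlfors $s$-regular space of diameter $1$ lies in one of these classes.
The known bounds for independent tuples involve the dimension $ns$ \cite[Thm.~5.10]{XuWu}, \cite[Thm.~6.10]{BGMNO}.
The optimal exponents are bounded independently of $n$.

\begin{maintheorem}\label{thm:D}
Fix $n\geq3$, $s>0$ and $K\geq1$, and put $b_1\coloneqq\min\{s,n-1\}$ and $b_2\coloneqq\min\{2s,2n-3\}$.
If $1\leq p<\infty$ and $2p\notin\{b_1,b_2\}$, then for all $P,Q\geq1$,
\[
	\inf_{\check\mu}\;\sup_{X\in\cM_{s,K}}\bbE\bigl[\W_p(\check\mu,\mu_n)^p\bigr]\asymp P^{-e_{b_1,p}}+Q^{-e_{b_2,p}}.
\]
The infimum runs over all $(P,Q)$-estimators, and the implied constants are explicit functions of $n,p,s,K$.
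\end{maintheorem}

This result is also contained in Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and the origin of our tools.
Section~\ref{sec:prelim} contains two lemmas on dyadic partitions.
Section~\ref{sec:geometry} bounds the size of slices of $\Kn_n(X)$, from which Section~\ref{sec:upper} derives the upper bounds.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:application} computes concrete sample sizes.

\section{Related work}\label{sec:related}

\paragraph{Empirical curvature measures.}
The closest results are those of Bleher et al.\ \cite{BGMNO} and of Xu and Wu \cite[Cor.~5.9, Thm.~5.10]{XuWu}, who compare curvature measures as a substitute for the Gromov--Wasserstein distance.
These results treat independent tuples, with the dimension $\binom n2$ in general and $ns$ under a dimension hypothesis.
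The passage from $\mu_n$ to all Lipschitz invariants in Corollary~\ref{cor:C} follows \cite{BGMNO}.
Distributions of persistence diagrams of $n$-point samples were studied earlier in \cite{Blumberg,GomezMemoli}.

\paragraph{Wasserstein rates.}
Convergence rates for empirical measures go back to Dudley \cite{Dudley}.
The multiscale coupling in Lemma~\ref{lem:dyadic} is a version of the one used in \cite{DSS,BLG,FG,WB,Fournier}, and minimax lower bounds for independent observations appear in \cite{SP}.
If all $\binom P2$ distances are available, then an upper bound with dimension $s$ for points follows from these works, by approximating $\mu_X$ itself and pushing forward.
That argument gives no uniform rate over all bounded spaces, and it does not reach the exponents $n-1$ and $2n-3$.
Faster rates from a different kind of structure, namely graphical models, are obtained in \cite{BE}.

\paragraph{$U$-statistics and query models.}
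Averages over all tuples of a sample are Hoeffding's $U$-statistics \cite{Hoeffding}, and we follow him in sorting covariances by the overlap of two tuples.
For $n=2$, Weitkamp et al.\ \cite{Weitkamp} prove limit laws for Wasserstein distances between such statistics.
Block averages are incomplete $U$-statistics in the sense of Blom \cite{Blom}, and they are used in \cite{ZGB} to trade variance against kernel evaluations.
Dividing a budget among scales is the idea of multilevel Monte Carlo \cite{Giles}, and the reweighting in Lemma~\ref{lem:glue} is repeated post-stratification.
The distinction between sampled vertices and queried pairs is familiar from graph property testing \cite{GT}.
Our lower bounds apply the methods of Assouad and Le Cam \cite[Ch.~2]{Tsybakov} to a new family of spaces.

\section{Preliminaries}\label{sec:prelim}

\subsection{Estimators and concentration}

We write $[n]\coloneqq\{1,\dots,n\}$ and denote by $\cM$ the class of all mm-spaces of diameter at most $1$.
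Rescaling the metric rescales $\W_p$ by the same factor, so it suffices to work in $\cM$, where $\mu_n$ is a measure on $[0,1]^d$.

\begin{defn}[$(P,Q)$-estimator]
Let $x_1,\dots,x_P$ be independent with law $\mu_X$.
A \emph{$(P,Q)$-estimator} is a measurable, possibly randomized procedure that makes at most $Q$ successive queries and then returns a Borel probability measure on $\R^d$.
A query is a pair $i,j\in[P]$, and its answer is $d_X(x_i,x_j)$.
The queries and the output depend on $X$ only through the answers received so far.
\end{defn}

We use McDiarmid's inequality \cite{McDiarmid} in the following form.
If a function $Y$ of independent variables changes by at most $c_i$ when the $i$-th variable is changed, then $\bbP(Y>\bbE Y+t)\leq\exp(-2t^2/\|c\|_2^2)$ for all $t>0$.

\subsection{Dyadic partitions and Wasserstein distances}

Cut $[0,1]$ into the $2^j$ intervals $[i2^{-j},(i+1)2^{-j})$, with the last one closed, and let $\cD_j$ be the product partition of $[0,1]^d$.
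For probability measures $\lambda,\lambda'$ on $[0,1]^d$, set
\[
	\TV_j(\lambda,\lambda')\coloneqq\frac12\sum_{A\in\cD_j}|\lambda(A)-\lambda'(A)|.
\]
Each $\TV_j$ satisfies the triangle inequality, and $0=\TV_0\leq\TV_1\leq\dots\leq1$.
The next lemma is standard; we give the argument to fix the constants.

\begin{lemma}\label{lem:dyadic}
For every $J\geq0$ and $p\geq1$,
\[
	\W_p(\lambda,\lambda')^p\leq2^{-Jp}+(2^p-1)\sum_{j=1}^J2^{-jp}\,\TV_j(\lambda,\lambda').
\]
\end{lemma}
\begin{proof}
For $j=J,J-1,\dots,0$ in turn, and inside each $A\in\cD_j$, couple as much as possible of the mass that is still uncoupled.
The earlier steps have removed equal masses from $\lambda|_A$ and $\lambda'|_A$.
So after step $j$ the total coupled mass is $\sum_{A\in\cD_j}\min\{\lambda(A),\lambda'(A)\}=1-\TV_j$.
Mass coupled in step $j$ travels at most $2^{-j}$.
The cost is therefore at most $2^{-Jp}(1-\TV_J)+\sum_{j=0}^{J-1}2^{-jp}(\TV_{j+1}-\TV_j)$, which rearranges to the claim.
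\end{proof}

We will estimate $\mu_n$ separately at each scale.
The following lemma merges the estimates into one probability measure.

\begin{lemma}\label{lem:glue}
Let $\pi_1,\dots,\pi_J$ be probability measures on $[0,1]^d$.
Put $\lambda_0\coloneqq\delta_0$, and define $\lambda_j$ on each $A\in\cD_{j-1}$ by
\[
	\lambda_j|_A\coloneqq
	\begin{cases}
		\dfrac{\lambda_{j-1}(A)}{\pi_j(A)}\,\pi_j|_A,&\pi_j(A)>0,\\[1.5ex]
		\lambda_{j-1}|_A,&\pi_j(A)=0.
	\end{cases}
\]
Then $\lambda_J$ is a probability measure, and for every probability measure $\lambda$ on $[0,1]^d$ and every $p\geq1$,
\[
	\W_p(\lambda_J,\lambda)^p\leq2^{-Jp}+2^{p+1}\sum_{j=1}^J2^{-jp}\,\TV_j(\pi_j,\lambda).
\]
\end{lemma}
\begin{proof}
The measures $\lambda_j$ and $\lambda_{j-1}$ give the same mass to each cell of $\cD_{j-1}$.
Hence all $\lambda_j$ are probability measures, and $\TV_j(\lambda_J,\lambda)=\TV_j(\lambda_j,\lambda)$ for $j\leq J$.
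On each $A\in\cD_{j-1}$, the signed measure $\lambda_j-\pi_j$ has constant sign and total mass $\lambda_{j-1}(A)-\pi_j(A)$.
Thus $\TV_j(\lambda_j,\pi_j)=\TV_{j-1}(\lambda_{j-1},\pi_j)$, and
\[
	\TV_j(\lambda_j,\lambda)
	\leq\TV_{j-1}(\lambda_{j-1},\pi_j)+\TV_j(\pi_j,\lambda)
	\leq\TV_{j-1}(\lambda_{j-1},\lambda)+2\TV_j(\pi_j,\lambda).
\]
By induction, $\TV_j(\lambda_J,\lambda)\leq2\sum_{i\leq j}\TV_i(\pi_i,\lambda)$.
Insert this into Lemma~\ref{lem:dyadic} and use $(2^p-1)\sum_{j\geq i}2^{-jp}=2^p2^{-ip}$.
\end{proof}

\section{Geometry of slices of \texorpdfstring{$\Kn_n(X)$}{K\_n(X)}}\label{sec:geometry}

In this section we measure how much $k$ points of a tuple can influence the law of its distance matrix.
For $S\subseteq[n]$, $\mathbf y\in X^S$ and $\mathbf x\in X^{[n]\setminus S}$, let $(\mathbf y,\mathbf x)\in X^n$ be the combined tuple.
Fixing $\mathbf x$ and varying $\mathbf y$ traces out a slice of $\Kn_n(X)$.

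\begin{defn}
Let $X\in\cM$, and let $\mathbf x$ have independent entries with law $\mu_X$.
For $A\in\cD_j$ and $1\leq k\leq n$, set
\[
	G_S(A)\coloneqq\sup_{\mathbf y\in X^S}\bbP\bigl(\Psi_n(\mathbf y,\mathbf x)\in A\bigr),
	\qquad
	\Lambda_{k,j}\coloneqq\max_{|S|=k}\;\sum_{A\in\cD_j}G_S(A).
\]
\end{defn}

Sums of this form are known in coding theory as Shtarkov sums \cite{Shtarkov}.
Although there are $2^{jd}$ cells, the sum is governed by the dimension of a single slice.

\begin{prop}\label{prop:slices}
Let $1\leq k\leq n$ and $j\geq0$.
\begin{enumerate}
	\item If $X\in\cM$, then $\Lambda_{k,j}\leq2^{jd_k}$, with $d_k$ as in \eqref{eq:dk}.
	\item If $X\in\cM_{s,K}$, then also $\Lambda_{k,j}\leq3^d(2^sK)^n\,2^{jks}$.
\end{enumerate}
\end{prop}
\begin{proof}
Fix $S$ with $|S|=k$.
\begin{enumerate}
	\item Write each cell as $A=A'\times A''$, where $A'$ involves the $d_k$ pairs that meet $S$ and $A''$ involves the other pairs.
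	The entries of $\Psi_n(\mathbf y,\mathbf x)$ at the other pairs form a vector $M''(\mathbf x)$ that does not depend on $\mathbf y$.
	Hence $G_S(A'\times A'')\leq\bbP(M''(\mathbf x)\in A'')$.
	The right-hand side sums to $1$ over $A''$, and there are $2^{jd_k}$ choices of $A'$.
	\item Cover $X$ by at most $K2^{(j+1)s}$ nonempty sets of diameter at most $2^{-j-1}$, and let $E$ consist of one point from each.
	For every $\mathbf y\in X^S$ there is $\mathbf z\in E^S$ with $\|\Psi_n(\mathbf y,\mathbf x)-\Psi_n(\mathbf z,\mathbf x)\|_\infty\leq2^{-j}$ for all $\mathbf x$.
	Let $A^+$ be the union of the cells of $\cD_j$ whose interval in every coordinate is equal or adjacent to that of $A$.
	Then
	\[
		G_S(A)\leq\sum_{\mathbf z\in E^S}\bbP\bigl(\Psi_n(\mathbf z,\mathbf x)\in A^+\bigr).
	\]
	Every point lies in at most $3^d$ of the sets $A^+$, so $\sum_AG_S(A)\leq3^d|E|^k\leq3^d(2^sK)^n2^{jks}$.\qedhere
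\end{enumerate}
\end{proof}

To treat both classes together, define for $0\leq k\leq n$
\begin{equation}\label{eq:parameters}
	(b_k,L)\coloneqq
	\begin{cases}
		(d_k,\;1)&\text{for the class }\cM,\\
		\bigl(\min\{ks,d_k\},\;3^d(2^sK)^n\bigr)&\text{for the class }\cM_{s,K},
	\end{cases}
\end{equation}
and put $\gamma\coloneqq b_2-b_1$ and $\theta\coloneqq2b_1-b_2$.
Thus $b_1=\theta+\gamma$ and $b_2=\theta+2\gamma$.
For the class $\cM$ we have $\gamma=n-2$ and $\theta=1$.

\begin{corollary}\label{cor:concave}
In either class, $\gamma,\theta\geq0$ and $\Lambda_{k,j}\leq L2^{jb_k}\leq L2^{j(\theta+k\gamma)}$ for all $1\leq k\leq n$ and $j\geq0$.
\end{corollary}
\begin{proof}
The first inequality is Proposition~\ref{prop:slices}.
Since $d_k-d_{k-1}=n-k$, the sequence $(d_k)$ is nondecreasing and concave, and so is $(b_k)$.
Hence $\gamma\geq0$, and $b_k$ lies on or below the line $\theta+k\gamma$ through its values at $k=1$ and $k=2$.
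Taking $k=0$ gives $\theta\geq0$.
\end{proof}

\section{Wasserstein convergence of block curvature measures}\label{sec:upper}

We first analyse one block size, which suffices for small $p$.
We then combine several block sizes to prove Theorem~\ref{thm:A}, Corollary~\ref{cor:C} and the upper bound of Theorem~\ref{thm:D}.

\begin{defn}[Block curvature measure]
Let $m\geq n$ and $R\geq1$, and let $x^{(r)}_i$, for $r\in[R]$ and $i\in[m]$, be independent with law $\mu_X$.
With $I$ the set of injections $[n]\to[m]$, define
\[
	\hat\mu_{n,R,m}\coloneqq\frac1{R|I|}\sum_{r=1}^R\sum_{\iota\in I}\delta_{\Psi_n(\mathbf x^{(r)}_\iota)},
	\qquad
	\mathbf x^{(r)}_\iota\coloneqq\bigl(x^{(r)}_{\iota(1)},\dots,x^{(r)}_{\iota(n)}\bigr).
\]
\end{defn}

This is a non-adaptive $\bigl(Rm,R\binom m2\bigr)$-estimator with mean $\mu_n$.
Each point occurs in a fraction $n/(Rm)$ of the tuples, so changing one point changes $\TV_j(\hat\mu_{n,R,m},\mu_n)$ by at most $n/(Rm)$.
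We write
\begin{equation}\label{eq:hk}
	h_k\coloneqq\binom nk^2\Big/\binom mk\;\leq\;\binom nk\Bigl(\frac nm\Bigr)^k.
\end{equation}

\begin{lemma}\label{lem:variance}
For $X\in\cM$ and $j\geq0$,
\[
	\bbE\bigl[\TV_j(\hat\mu_{n,R,m},\mu_n)\bigr]\leq\frac12\Bigl(\frac1R\sum_{k=1}^nh_k\Lambda_{k,j}\Bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
Consider one block and a cell $A\in\cD_j$.
For $\iota,\iota'\in I$, let $S=S(\iota,\iota')$ be the set of positions $i$ with $\iota'(i)\in\iota([n])$.
If $S$ is empty, the events $\Psi_n(\mathbf x_\iota)\in A$ and $\Psi_n(\mathbf x_{\iota'})\in A$ are independent.
Otherwise, condition on $\mathbf x_\iota$.
This fixes the entries of $\mathbf x_{\iota'}$ at the positions in $S$, while its other entries remain independent with law $\mu_X$.
So the probability that both events occur, and with it their covariance, is at most $\mu_n(A)G_S(A)$.
Since the blocks are independent,
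\[
	\Var\bigl(\hat\mu_{n,R,m}(A)\bigr)\leq\frac{\mu_n(A)\,g(A)}R,
	\qquad
	g(A)\coloneqq\frac1{|I|^2}\sum_{\iota,\iota'\colon S(\iota,\iota')\neq\emptyset}G_{S(\iota,\iota')}(A).
\]
A given $k$-element set of positions is contained in $S(\iota,\iota')$ for a fraction $\binom nk/\binom mk$ of the pairs $(\iota,\iota')$.
Hence at most a fraction $h_k$ of the pairs have $|S|=k$, and $\sum_Ag(A)\leq\sum_kh_k\Lambda_{k,j}$.
Two applications of the Cauchy--Schwarz inequality now give
\[
	2\,\bbE\bigl[\TV_j(\hat\mu_{n,R,m},\mu_n)\bigr]\leq\sum_A\Bigl(\frac{\mu_n(A)g(A)}R\Bigr)^{1/2}\leq\Bigl(\frac1R\sum_Ag(A)\Bigr)^{1/2}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:block}
Let $X$ be a bounded mm-space, $p\geq1$ and $J\geq0$.
Put
\[
	V_j\coloneqq\sum_{k=1}^nh_k2^{jd_k},
	\qquad
	\zeta\coloneqq2^{-Jp}+\frac{2^p-1}{2\sqrt R}\sum_{j=1}^J2^{-jp}\sqrt{V_j}.
\]
Then $\bbE[\W_p(\hat\mu_{n,R,m},\mu_n)^p]\leq\zeta\diam(X)^p$.
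Moreover, for $0<\alpha<1$, with probability at least $\alpha$,
\[
	\W_p(\hat\mu_{n,R,m},\mu_n)^p\leq\Bigl(\zeta+n\sqrt{\tfrac{-\ln(1-\alpha)}{2Rm}}\Bigr)\diam(X)^p.
\]
\end{prop}
\begin{proof}
We may assume $\diam(X)=1$.
Let $Y$ be the right-hand side of Lemma~\ref{lem:dyadic} for the two measures.
Lemma~\ref{lem:variance} and Proposition~\ref{prop:slices} give $\bbE Y\leq\zeta$.
Since $(2^p-1)\sum_{j\geq1}2^{-jp}=1$, changing one of the $Rm$ points changes $Y$ by at most $n/(Rm)$.
The second claim follows from McDiarmid's inequality.
\end{proof}

\begin{corollary}\label{cor:single}
Suppose $2\leq2p<n-1$.
Let $q=2^J$, $R=2^nq$ and $m=nq^{n-2}$.
Then $\hat\mu_{n,R,m}$ uses $n2^nq^{n-1}$ points and at most $n^22^{n-1}q^{2n-3}$ distances, and on every bounded mm-space
\[
	\bbE\bigl[\W_p(\hat\mu_{n,R,m},\mu_n)^p\bigr]\leq\frac{2^p}{1-2^{p-(n-1)/2}}\Bigl(\frac{\diam(X)}q\Bigr)^p.
\]
\end{corollary}
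\begin{proof}
By \eqref{eq:hk} and the inequalities $n-1\leq d_k\leq1+k(n-2)$, for $j\leq J$ we have
\[
	V_j/R\leq2^{-n}\sum_{k=1}^n\binom nk(2^j/q)^{d_k}\leq(2^j/q)^{n-1}.
\]
Insert this into Proposition~\ref{prop:block} and sum the geometric series.
\end{proof}

For larger $p$ the coarse scales weigh more.
They call for many small blocks, while the fine scales call for a few large ones.
Fix one of the classes $\cM$ and $\cM_{s,K}$, with the parameters \eqref{eq:parameters}, and put
\[
	N_1\coloneqq\frac P{n2^nL},\qquad N_2\coloneqq\frac Q{3n^22^nL}.
\]

\begin{defn}[Multiscale curvature measure]\label{def:multi}
Let $J\geq0$ be the largest integer with $2^{Jb_1}\leq N_1$ and $2^{Jb_2}\leq N_2$, and let $J\coloneqq0$ if there is none.
For $1\leq j\leq J$, set
\[
	\tau_j\coloneqq\min\bigl\{j,\,J+1-j,\,\sqrt J\bigr\},\quad
	m_j\coloneqq\lceil n2^{j\gamma}\rceil,\quad
	r_j\coloneqq\min\Bigl\{\frac P{m_j},\frac{2Q}{5\tau_j^2m_j^2}\Bigr\},\quad
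	R_j\coloneqq\lfloor r_j\rfloor.
\]
Let $\pi_j\coloneqq\hat\mu_{n,R_j,m_j}$, computed from the first $R_jm_j$ sampled points, or $\pi_j\coloneqq\delta_0$ if $R_j=0$.
Define $\tilde\mu_n$ to be the measure $\lambda_J$ of Lemma~\ref{lem:glue}.
\end{defn}

The scales share their points, and $R_jm_j\leq P$ for each $j$.
The number of queries is at most
\[
	\sum_{j=1}^J\frac{R_jm_j^2}2\leq\frac Q5\sum_{j=1}^J\tau_j^{-2}\leq\frac Q5\Bigl(\frac{\pi^2}3+1\Bigr)\leq Q.
\]
So $\tilde\mu_n$ is a non-adaptive $(P,Q)$-estimator.
It does not depend on $p$, and it is supported on a finite subset of $\Kn_n(X)$.
For the class $\cM$, the next statement is Theorem~\ref{thm:A} after rescaling by $D$.
For $\cM_{s,K}$, it is the upper bound of Theorem~\ref{thm:D}.

\begin{theorem}\label{thm:upper}
Let $X$ belong to the chosen class, and let $1\leq p<\infty$ with $2p\notin\{b_1,b_2\}$.
Then
\[
	\bbE\bigl[\W_p(\tilde\mu_n,\mu_n)^p\bigr]\leq\beta\coloneqq\Gamma(b_1,p)N_1^{-e_{b_1,p}}+\Gamma(b_2,p)N_2^{-e_{b_2,p}}.
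\]
The bound remains true for $2p=b_1$ if $\Gamma(b_1,p)$ is read as $2^{p+1}\log_2(2P)$, and for $2p=b_2$ if $\Gamma(b_2,p)$ is read as $2^{p+1}(\log_2(2Q))^{3/2}$.
\end{theorem}
\begin{proof}
For $1\leq j\leq J$, put
\[
	\eta_j\coloneqq\bigl(2^{jb_1}/N_1\bigr)^{1/2}+\tau_j\bigl(2^{jb_2}/N_2\bigr)^{1/2}.
\]
Since $n\geq3$, we have $m_j\leq\frac43n2^{j\gamma}$.
Together with $b_1=\theta+\gamma$ and $b_2=\theta+2\gamma$, this gives
\begin{equation}\label{eq:rj}
	\frac{2^{n-1}L2^{j\theta}}{r_j}\leq\max\Bigl\{\frac23\cdot\frac{2^{jb_1}}{N_1},\;\frac{20}{27}\cdot\frac{\tau_j^22^{jb_2}}{N_2}\Bigr\}\leq\eta_j^2.
\end{equation}
We claim that $\bbE[\TV_j(\pi_j,\mu_n)]\leq\eta_j$.
If $R_j=0$, then $r_j<1$, so $\eta_j\geq1$ by \eqref{eq:rj} and the claim is trivial.
If $R_j\geq1$, then $R_j\geq r_j/2$.
By \eqref{eq:hk} with $m=m_j$ and Corollary~\ref{cor:concave},
\[
	\sum_{k=1}^nh_k\Lambda_{k,j}\leq\sum_{k=1}^n\binom nk2^{-jk\gamma}L2^{j(\theta+k\gamma)}\leq2^nL2^{j\theta},
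\]
and the claim follows from Lemma~\ref{lem:variance} and \eqref{eq:rj}.
By Lemma~\ref{lem:glue},
\begin{equation}\label{eq:Y}
	\W_p(\tilde\mu_n,\mu_n)^p\leq Y\coloneqq2^{-Jp}+2^{p+1}\sum_{j=1}^J2^{-jp}\,\TV_j(\pi_j,\mu_n),
\end{equation}
and we have shown that $\bbE Y\leq\beta_0\coloneqq2^{-Jp}+2^{p+1}\sum_{j=1}^J2^{-jp}\eta_j$.

It remains to prove $\beta_0\leq\beta$.
If $\min\{N_1,N_2\}<1$, then $J=0$ and $\beta_0=1\leq\beta$.
Assume therefore that $N_1,N_2\geq1$.
By maximality of $J$, some $i\in\{1,2\}$ satisfies $2^{(J+1)b_i}>N_i$, and then
\begin{equation}\label{eq:last}
	2^{-Jp}\leq2^pN_i^{-p/b_i}\leq2^pN_i^{-e_{b_i,p}}.
\end{equation}
Now let $(b,N)$ be either $(b_1,N_1)$ or $(b_2,N_2)$, and put $w\coloneqq2^{-|p-b/2|}$.
Since $\tau_j\geq1$, the corresponding part of $\sum_j2^{-jp}\eta_j$ is at most $\Sigma\coloneqq N^{-1/2}\sum_{j=1}^J\tau_j2^{j(b/2-p)}$.
If $2p>b$, we use $\tau_j\leq j$ to get $\Sigma\leq N^{-1/2}(1-w)^{-2}$.
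If $2p<b$, we use $\tau_j\leq J+1-j$ and $2^{Jb}\leq N$ to get
\[
	\Sigma\leq N^{-1/2}2^{J(b/2-p)}\sum_{l\geq0}(l+1)w^l\leq N^{-p/b}(1-w)^{-2}.
\]
As $2^p+2^{p+1}(1-w)^{-2}\leq\Gamma(b,p)$, these bounds and \eqref{eq:last} yield $\beta_0\leq\beta$.
Finally, if $2p=b_1$, the first part equals $JN_1^{-1/2}$ and $J\leq\log_2P$.
If $2p=b_2$, the second part is at most $J^{3/2}N_2^{-1/2}$ and $J\leq\log_2Q$.
This proves the last assertion.
\end{proof}

Since $p/e_{b,p}=\max\{b,2p\}$, the following statement contains Corollary~\ref{cor:C}.

\begin{corollary}\label{cor:samples}
In the setting of Theorem~\ref{thm:upper} with $2p\notin\{b_1,b_2\}$, let $\epsilon>0$ and $0<\alpha<1$, and put $a\coloneqq1+\sqrt{-\ln(1-\alpha)}$.
Suppose that
\[
	N_i\geq\bigl(2a\,\Gamma(b_i,p)\,\epsilon^{-p}\bigr)^{1/e_{b_i,p}}\qquad\text{for }i=1,2.
\]
Then with probability at least $\alpha$ we have $\W_p(\tilde\mu_n,\mu_n)\leq\epsilon$ and $\W_p(F_\#\tilde\mu_n,\nu_F)\leq\epsilon\operatorname{Lip}(F)$ for every Lipschitz metric $n$-point invariant $F$.
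\end{corollary}
\begin{proof}
If $R_j=0$, then $\TV_j(\pi_j,\mu_n)$ is constant.
Otherwise it depends on $R_jm_j$ points, each with bounded difference $n/(R_jm_j)$.
By \eqref{eq:rj} and $n\leq2^{n-1}$, the squared Euclidean norm of its vector of differences is
\[
	\frac{n^2}{R_jm_j}\leq\frac{2n}{r_j}\leq2\eta_j^2.
\]
By the triangle inequality, the variable $Y$ in \eqref{eq:Y} has a vector of differences of norm at most $\sqrt2\beta_0\leq\sqrt2\beta$.
McDiarmid's inequality gives $\bbP(Y>a\beta)\leq\exp(-(a-1)^2)=1-\alpha$, and $a\beta\leq\epsilon^p$ by hypothesis.
The claim about $F$ follows by pushing a coupling of $\tilde\mu_n$ and $\mu_n$ forward along $F\times F$.
\end{proof}

\begin{remark}
The block curvature measure needs no information about $X$, whereas $\tilde\mu_n$ uses a bound $D$ on the diameter.
Such a bound can be taken from the data.
Draw extra points $y_0,\dots,y_{N_0}$ and put $D\coloneqq2\max_id_X(y_0,y_i)\leq2\diam(X)$.
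By exchangeability, a fresh point is farther than $D/2$ from $y_0$ with probability at most $1/(N_0+1)$.
So the curvature measures of $d_X$ and $\min\{d_X,D\}$ differ by at most $n\diam(X)^p/(N_0+1)$ in expected $\W_p^p$.
Now apply $\tilde\mu_n$ to the truncated metric, returning $\delta_0$ if $D=0$.
With $N_0$ of order $\min\{P,Q\}$, this gives Theorem~\ref{thm:A} with $\diam(X)$ in place of $D$ and larger constants.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We now prove Theorem~\ref{thm:B} and the lower bound of Theorem~\ref{thm:D}.
Throughout, $n\geq3$ and $s>0$ are fixed, and
\[
	b_1=\min\{s,n-1\},\qquad b_2=\min\{2s,2n-3\},\qquad\kappa\coloneqq\frac{(n+1)^{-1/s}}{2d}.
\]
Our spaces consist of two large sets $X_1,X_2$ and $n-2$ landmarks.
Each distance between $X_1$ and $X_2$ hides one bit.
The distance matrix of a pair and the landmarks identifies the pair and displays its bit.
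Hence $\mu_n$ records all the bits, whereas a query reveals at most one.

Let $J\geq1$, and let $u_j,v_j\in\{0,\dots,n-1\}$ satisfy, for all $1\leq j\leq J$,
\begin{equation}\label{eq:digits}
	u_j+v_j\leq2n-3,\qquad\sum_{i\leq j}u_i\leq sj,\qquad\sum_{i\leq j}v_i\leq sj+\tfrac12.
\end{equation}
Define
\[
	X_1\coloneqq\Bigl\{\sum_{j=1}^J2^{-j}\xi_j:\xi_j\in\{0,1\}^{u_j}\times\{0\}^{n-1-u_j}\Bigr\}\subset[0,1)^{n-1},
\]
and define $X_2$ in the same way from the $v_j$.
Let $X_i\coloneqq\{\ell_i\}$ for $3\leq i\leq n$.
Let $X$ be the disjoint union of the \emph{parts} $X_1,\dots,X_n$, and let $\mu_X$ spread mass $1/n$ uniformly over each part.
Put $B\coloneqq|X_1||X_2|$.

Given $\sigma\colon X_1\times X_2\to\{0,1\}$, define a symmetric function $\phi$ on pairs of points from different parts as follows.
For $y\in X_1$ and $z\in X_2$,
\[
	\phi(y,z)\coloneqq y_{n-1}+z_{n-1}+2^{-J-1}\sigma(y,z),\qquad
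	\phi(y,\ell_i)\coloneqq y_{i-2},\qquad
	\phi(z,\ell_i)\coloneqq z_{i-2},\qquad
	\phi(\ell_i,\ell_{i'})\coloneqq0.
\]
By \eqref{eq:digits}, $u_j$ and $v_j$ are never both $n-1$.
So the three summands of $\phi(y,z)$ occupy fixed, disjoint sets of binary digits.
In particular, $0\leq\phi<1$, and $\phi(y,z)$ determines each of its summands.
Fix a bijection $\{i,i'\}\mapsto\omega_{ii'}$ from the two-element subsets of $[n]$ to $\{d,\dots,2d-1\}$, and set
\[
	\varrho_\sigma(x,x')\coloneqq
	\begin{cases}
		\omega_{ii'}+\phi(x,x'),&x\in X_i,\ x'\in X_{i'},\ i\neq i',\\
		2\|x-x'\|_\infty,&x,x'\in X_1\text{ or }x,x'\in X_2,\\
		0,&x=x'=\ell_i.
	\end{cases}
\]

\begin{lemma}\label{lem:space}
For every $\sigma$, the triple $X^\sigma\coloneqq(X,\kappa\varrho_\sigma,\mu_X)$ is an mm-space in $\cM_{s,1}$.
\end{lemma}
\begin{proof}
The values of $\varrho_\sigma$ between different parts lie in $[d,2d)$, and those within a part are less than $2<d$.
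The triangle inequality is thus clear for three points in one part or in three different parts.
If $x\neq x'$ lie in one part and $x''$ in another, then $\varrho_\sigma(x,x')\leq\varrho_\sigma(x,x'')$.
Moreover $\|x-x'\|_\infty\geq2^{-J}$, so
\[
	|\varrho_\sigma(x,x'')-\varrho_\sigma(x',x'')|\leq\|x-x'\|_\infty+2^{-J-1}\leq\varrho_\sigma(x,x').
\]
Hence $\varrho_\sigma$ is a metric, and $\diam(X^\sigma)\leq2d\kappa\leq1$.

For $j\geq0$, group the points of $X_1$ and those of $X_2$ by their first $j$ binary digits.
By \eqref{eq:digits}, this covers $X$ by at most $2^{sj}+2^{sj+1/2}+n-2\leq(n+1)2^{sj}$ sets of $\varrho_\sigma$-diameter at most $2^{1-j}$.
Given $0<r\leq2d\kappa$, take the least $j\geq0$ with $\kappa2^{1-j}\leq r$.
Then $2^j\leq\max\{1,4\kappa/r\}\leq2d\kappa/r$, so $\cN(X^\sigma,r)\leq(n+1)(2d\kappa/r)^s=r^{-s}$.
For larger $r$ one set suffices.
\end{proof}

Write $\mu_n^\sigma$ for the curvature measure of $X^\sigma$, and $H(\sigma,\sigma')$ for the number of pairs at which $\sigma$ and $\sigma'$ differ.

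\begin{lemma}\label{lem:separation}
For all $\sigma,\sigma'$ and $p\geq1$,
\[
	\W_p(\mu_n^\sigma,\mu_n^{\sigma'})^p\geq\bigl(\kappa2^{-J-1}\bigr)^p\,n^{-n}\,\frac{H(\sigma,\sigma')}B.
\]
\end{lemma}
\begin{proof}
Let $M$ be the distance matrix of $(y,z,\ell_3,\dots,\ell_n)$ in $X^\sigma$, where $y\in X_1$ and $z\in X_2$.
Suppose that $M$ is also the distance matrix of a tuple $\mathbf x$ in $X^{\sigma'}$.
The integer part of $M_{ii'}/\kappa$ is $\omega_{ii'}$, so $x_i$ and $x_{i'}$ lie in the parts $X_i$ and $X_{i'}$ in some order.
This holds for all $i\neq i'$, and $n\geq3$, so $x_i\in X_i$ for every $i$.
The distances to the landmarks and the binary digits of $\phi(x_1,x_2)$ then give $x_1=y$, $x_2=z$ and $\sigma'(y,z)=\sigma(y,z)$.

Consequently, if $\sigma(y,z)\neq\sigma'(y,z)$, then $M\notin\Kn_n(X^{\sigma'})$.
All distances in both spaces lie in $\kappa2^{-J-1}\Z$, so $M$ is at distance at least $\kappa2^{-J-1}$ from the support of $\mu_n^{\sigma'}$.
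Each tuple $(y,z,\ell_3,\dots,\ell_n)$ has probability $n^{-n}/B$, and the claim follows.
\end{proof}

\begin{prop}\label{prop:fine}
Let $\check\mu$ be a $(P,Q)$-estimator, let $p\geq1$, and let $(b,N)$ be either $(b_1,P)$ or $(b_2,Q)$.
Then some finite space in $\cM_{s,1}$ satisfies
\[
	\bbE\bigl[\W_p(\check\mu,\mu_n)^p\bigr]\geq\tfrac14n^{-n}(\kappa/8)^p(4N)^{-p/b}.
\]
\end{prop}
\begin{proof}
Let $J\geq1$ be the least integer with $2^{Jb}\geq4N$, so that $2^J\leq2(4N)^{1/b}$.
In the case $(b_1,P)$, take $u_j\coloneqq\lfloor jb\rfloor-\lfloor(j-1)b\rfloor$ and $v_j\coloneqq0$.
In the case $(b_2,Q)$, put $t\coloneqq b/2$ and take
\[
	u_j\coloneqq\lfloor jt\rfloor-\lfloor(j-1)t\rfloor,\qquad
	v_j\coloneqq\lfloor jt+\tfrac12\rfloor-\lfloor(j-1)t+\tfrac12\rfloor.
\]
In the second case $u_j,v_j\leq\lceil t\rceil\leq n-1$, and the identity $\lfloor x\rfloor+\lfloor x+\frac12\rfloor=\lfloor2x\rfloor$ gives $u_j+v_j=\lfloor jb\rfloor-\lfloor(j-1)b\rfloor\leq2n-3$.
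So in both cases \eqref{eq:digits} holds and $B=2^{\lfloor Jb\rfloor}\geq2N$.

Choose $\sigma$ uniformly at random and run the estimator on $X^\sigma$.
The measure $\mu_X$ does not depend on $\sigma$, so $\sigma$ stays uniform after conditioning on the sampled points and on the internal randomness of the estimator.
Under this conditioning, the estimator is a decision tree in which each query reads at most one bit of $\sigma$.
It reads at most $N$ distinct bits.
This is immediate for $N=Q$.
For $N=P$, it holds because $X_2$ is a single point and $\sigma(y,z)$ can be read only if $y$ has been sampled.

Let $\hat\sigma$ minimize $\W_p(\check\mu,\mu_n^{\hat\sigma})$, with ties broken by a fixed rule.
Given the leaf of the decision tree, $\hat\sigma$ is determined and the unread bits are still uniform.
Hence $\bbE[H(\hat\sigma,\sigma)]\geq(B-N)/2\geq B/4$.
By the triangle inequality, $\W_p(\mu_n^{\hat\sigma},\mu_n^\sigma)\leq2\W_p(\check\mu,\mu_n^\sigma)$.
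Lemma~\ref{lem:separation} therefore gives
\[
	\bbE\bigl[\W_p(\check\mu,\mu_n^\sigma)^p\bigr]\geq\tfrac14n^{-n}\bigl(\kappa2^{-J-2}\bigr)^p\geq\tfrac14n^{-n}(\kappa/8)^p(4N)^{-p/b}.
\]
This is an average over $\sigma$, so the bound holds for at least one $X^\sigma$, which lies in $\cM_{s,1}$ by Lemma~\ref{lem:space}.
\end{proof}

The exponent $1/2$ is forced by spaces with two points, as in the example given for $\hat\mu_{2,N}$ in \cite[Ex.~6.8]{BGMNO}.

\begin{lemma}\label{lem:coarse}
Let $\check\mu$ be a $(P,Q)$-estimator, $p\geq1$ and $N\coloneqq\min\{P,2Q\}$.
Then some two-point space in $\cM_{s,1}$ satisfies $\bbE[\W_p(\check\mu,\mu_n)^p]\geq2^{-p-5}\kappa^pN^{-1/2}$.
\end{lemma}
\begin{proof}
Take two points at distance $\kappa$ with masses $t$ and $1-t$.
This space lies in $\cM_{s,1}$ because $\kappa^{-s}\geq2$.
Let $\mu_n^0$ and $\mu_n^1$ be its curvature measures for $t=\frac14$ and $t=\frac14+\eta$, where $\eta\coloneqq1/(8\sqrt N)$.
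The entry $M_{12}$ equals $\kappa$ with probability $2t(1-t)$ and vanishes otherwise.
The two probabilities differ by $2\eta(\frac12-\eta)\geq\eta/2$, so every probability measure $\lambda$ satisfies
\[
	\W_p(\lambda,\mu_n^0)^p+\W_p(\lambda,\mu_n^1)^p\geq2^{1-p}\W_p(\mu_n^0,\mu_n^1)^p\geq2^{-p}\kappa^p\eta.
\]
The queries involve at most $N$ indices.
If we draw each point only when its index is first queried, $\check\mu$ becomes a randomized function of $N$ independent Bernoulli variables with parameter $t$.
The Kullback--Leibler divergence of their law for $t=\frac14+\eta$ from their law for $t=\frac14$ is at most $\frac{16}3N\eta^2=\frac1{12}$.
By Pinsker's inequality, the two laws have total variation distance at most $\frac12$.
The two expected errors thus add up to at least $2^{-p-1}\kappa^p\eta$, and one of them is at least half of this.
\end{proof}

The next theorem is the lower bound of Theorem~\ref{thm:D}, since $\cM_{s,1}\subseteq\cM_{s,K}$.
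The choice $s=n-1$ gives Theorem~\ref{thm:B}.

\begin{theorem}\label{thm:lower}
For $n\geq3$, $s>0$ and $1\leq p<\infty$, there is $c=c(n,p,s)>0$ such that, for every $(P,Q)$-estimator $\check\mu$, some finite space in $\cM_{s,1}$ satisfies
\[
	\bbE\bigl[\W_p(\check\mu,\mu_n)^p\bigr]\geq c\,\bigl(P^{-e_{b_1,p}}+Q^{-e_{b_2,p}}\bigr).
\]
\end{theorem}
\begin{proof}
The sum in brackets is at most twice the largest of $P^{-p/b_1}$, $Q^{-p/b_2}$, $P^{-1/2}$ and $Q^{-1/2}$.
Proposition~\ref{prop:fine} covers the first two and Lemma~\ref{lem:coarse} the last two.
\end{proof}

Finally, the gain over \eqref{eq:known} cannot be obtained by a better analysis of $\hat\mu_{n,N}$, because that measure has too few atoms.

\begin{prop}\label{prop:atoms}
There is a compact $X\in\cM$ such that every probability measure $\lambda$ supported on at most $N$ points of $\R^d$ satisfies $\W_p(\lambda,\mu_n)^p\geq\frac12n^{-n}4^{-p}(2N)^{-p/d}$.
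\end{prop}
\begin{proof}
Give $X\coloneqq[n]\times[0,1]^n$ the uniform measure.
Let the distance from $(i,y)$ to $(i',z)$ be $\frac12\|y-z\|_\infty$ if $i=i'$, and $\frac12(1+y_{i'})$ if $i<i'$.
Distances between different cubes lie in $[\frac12,1]$ and are $1$-Lipschitz in each endpoint within its cube.
Each cube has diameter $\frac12$, so this is a metric.
With probability $n^{-n}$, the $i$-th point of a random tuple lies in the $i$-th cube for every $i$, and the distance matrix is then uniform on $[\frac12,1]^d$.
The balls of radius $r\coloneqq\frac14(2N)^{-1/d}$ around the atoms of $\lambda$ carry at most $N(4r)^d=\frac12$ of this uniform measure.
So mass at least $\frac12n^{-n}$ has to travel at least $r$.
\end{proof}

\begin{remark}
Conversely, one can cut $[0,1]^d$ into $\lfloor N^{1/d}\rfloor^d$ equal cubes and move the mass of $\tilde\mu_n$ in each cube to one of its atoms there.
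This leaves at most $N$ atoms, costs at most $2N^{-1/d}$ in $\W_p$, and needs no further queries.
For $2p<n-1$, accuracy $\epsilon$ on $\cM$ therefore requires on the order of $\epsilon^{-d_1}$ points, $\epsilon^{-d_2}$ distances and $\epsilon^{-d_n}$ atoms, and one estimator attains all three.
\end{remark}

\section{Application to sample sizes}\label{sec:application}

The analysis of SARS-CoV-2 genomes in \cite[Sec.~8.4]{BGMNO} asks for $\W_1$ error at most $0.1\diam(X)$ with confidence $\alpha=1-0.05/15$.
We compute sufficient budgets for this guarantee from Proposition~\ref{prop:block} with $p=1$ and $J=4$.

For $n=4$, take $m=200$ and $R=7500$.
Then $V_1,\dots,V_4$ are at most $0.70$, $7.03$, $103.5$ and $2431$, and the relative error is at most $0.0625+0.0314+0.0056<0.1$.
For $n=6$, take $m=10^6$ and $R=100$.
Then $V_1,\dots,V_4$ are at most $0.0012$, $0.037$, $1.25$ and $69.4$, and the relative error is at most $0.0625+0.0363+0.0011<0.1$.
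The table compares these budgets with those given by \cite[Cor.~6.3]{BGMNO}.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|cc|cc}
	&\multicolumn{2}{c|}{independent tuples}&\multicolumn{2}{c}{blocks}\\
	$n$&points&distances&points&distances\\\hline
	$4$&$2.1\times10^{8}$&$3.2\times10^{8}$&$1.5\times10^{6}$&$1.5\times10^{8}$\\
	$6$&$5.4\times10^{19}$&$1.4\times10^{20}$&$10^{8}$&$5\times10^{13}$
\end{tabular}
\end{center}

For $n=4$ the saving at this accuracy is essentially in the number of points, since the exponents for distances are $6$ and $5$.
The budgets measure access to the space and not running time.
The block curvature measure averages over many more tuples than $\hat\mu_{n,N}$, and by Proposition~\ref{prop:atoms} any finitely supported $\epsilon$-approximation of $\mu_n$ needs on the order of $\epsilon^{-d}$ atoms in the worst case.

\end{document}
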